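\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On exact sampling in polynomial time for a class of spatial models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample-based inference is easy to automate when the posterior $\pi$ is dominated by a proposal $r$, that is, $\pi\le Br$. Haran and Tierney constructed such a proposal for the Besag--York--Molli\'e model, with a finite but unquantified $B$. We construct one with $B\le 2$ for every connected map and every data set that gives a proper posterior. A proposed value and its acceptance weight are generated in expected time polynomial in the number of regions and in the logarithms of the data. This yields exact independent draws from the joint posterior of the random effects and their precisions, and an independence chain that is within $2^{-t}$ of stationarity after $t$ steps from any starting value. The result extends to models with covariates, several variance components and an unknown correlation parameter. In contrast, we show that on every map of bounded degree there are bounded data for which all conditionally normal or multivariate-$t$ proposals, including that of Haran and Tierney, have $B$ exponential in the number of regions.
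\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian analyses of spatial counts usually rest on Markov chain Monte Carlo (MCMC), and the user must decide where to start the chain, when to stop it and how far to trust the output. These decisions become routine if one can simulate from a distribution $r$ such that
\begin{equation}\label{eq:env}
\operatorname{ess\,sup}\frac{d\pi}{dr}\le B<\infty,
\end{equation}
where $\pi$ is the posterior. Rejection sampling then gives exact draws, and the independence chain with proposal $r$ is uniformly ergodic. The cost of both samplers, however, is governed by $B$.

Haran and Tierney (2012) established \eqref{eq:env} for the model of Besag, York and Molli\'e (1991), henceforth BYM. They combined log-$t$ proposals for the precisions with a multivariate-$t$ proposal for the random effects. Their proof uses positive counts and a gamma shape parameter of at least one, and it does not quantify $B$. Their rejection sampler worked for posteriors of dimension 176 but was not viable at dimension 910.

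In this paper we strengthen their result in four ways: (i) the bound is $B\le2$, whatever the dimension and the data; (ii) the expected cost of a proposal, including all set-up, is polynomial; (iii) zero counts and all proper gamma priors are allowed; and (iv) the model may contain covariates, further variance components and an unknown correlation parameter. We also prove that proposals of the earlier form can require exponentially large $B$ however they are tuned. Our polynomial has high degree, so this is a result about complexity and not a recommendation for routine use.

The closest related results that we know of treat latent variables with a fixed prior. For state-space models, Deligiannidis, Doucet and Rubenthaler (2020) sample the states exactly at cubic cost when the incremental weights are bounded above and below. Chan (2026) keeps the acceptance probability bounded away from zero for scalar Gaussian states with log-concave observations. Both methods use recursions along a chain, which a general map does not offer. Brown and Jones (2022) find exact rates for independence samplers in generalized linear models with a known Gaussian prior, and control these rates in high dimensions for binary regression with a random design. Wilson (2000) and Fern\'andez, Ferrari and Grynberg (2007) give perfect samplers for Gaussian and truncated Gaussian fields. Fast samplers for log-concave distributions (Chen et al., 2026; Kook and Vempala, 2026) are approximate, and our joint posterior need not be log-concave. Running them on a grid of precisions is a natural route to approximate draws, but it does not give \eqref{eq:env}. To our knowledge no exact sampler with polynomial expected cost was available for the joint BYM posterior.

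Section \ref{sec:back} reviews the two samplers and Section \ref{sec:model} specifies the models. Section \ref{sec:construct} gives the construction and the main result. Section \ref{sec:bym} applies it to the BYM model and states the lower bound, and Section \ref{sec:disc} discusses limitations. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

The density of our proposal is not available in closed form. We therefore describe both samplers in terms of a random weight, as is familiar from pseudo-marginal methods (Andrieu and Roberts, 2009).

\subsection{Rejection sampling with random weights}\label{sec:rej}

A \emph{weighted proposal for $\pi$ with bound $B$} is a random pair $(\vartheta,W)$ such that $0\le W\le1$ and
\begin{equation}\label{eq:wp}
\Ex[W1\{\vartheta\in\mathcal A\}]=\pi(\mathcal A)/B\quad\text{for all measurable }\mathcal A.
\end{equation}
The law $r$ of $\vartheta$ then satisfies \eqref{eq:env}. If $\vartheta$ is accepted with probability $W$, the accepted values have law $\pi$, and on average $B$ proposals are needed for each. The classical case is $W=B^{-1}(d\pi/dr)(\vartheta)$.

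\subsection{Independence chains}\label{sec:imh}

Let $\tilde r$ be the law of $(\vartheta,W)$ and put $\tilde\pi=BW\tilde r$. By \eqref{eq:wp}, $\tilde\pi$ is a probability measure with $\vartheta$-marginal $\pi$. The independence chain draws $(\vartheta',W')\sim\tilde r$ and moves there with probability $\min(1,W'/W)$, read as $1$ if $W=0$. Its kernel $\mathcal P$ preserves $\tilde\pi$. Since $\min(1,W'/W)\ge W'$, we have $\mathcal P(z,\cdot)\ge\tilde\pi/B$ for every state $z$. As in Tierney (1994) and Mengersen and Tweedie (1996), it follows that
\begin{equation}\label{eq:tv}
\sup_{z,\mathcal A}|\mathcal P^t(z,\mathcal A)-\tilde\pi(\mathcal A)|\le(1-1/B)^t,
\end{equation}
and that averages of any $f\in L^2(\pi)$ obey a central limit theorem. The same minorization bounds the norm of $\mathcal P$ on mean-zero functions in $L^2(\tilde\pi)$ by $1-1/B$. Summing autocovariances, the asymptotic variance is at most $(2B-1)\operatorname{var}_\pi f$.

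\section{Generalized linear models for spatial counts}\label{sec:model}

For regions $i=1,\dots,N$ with known expected counts $E_i>0$, let the counts be conditionally independent with
\[
Y_i\sim\Poi(E_ie^{x_i}),\qquad x=X\gamma+u_1+\dots+u_q .
\]
Here $X$ is an $N\times p$ design matrix, $\gamma$ has a flat prior, and $p,q\ge1$. Given $(\tau,\rho)$, the effects are independent with $u_l\sim\Nor(0,K_l(\rho)/\tau_l)$, where $K_l(\rho)$ is positive semidefinite. The precision $\tau_l$ has a gamma prior with shape $\alpha_l>0$ and scale $\beta_l>0$, the parameter $\rho$ is uniform on $[0,1]$, and these priors are independent. One may think of $\rho$ as a rescaled range parameter in a geostatistical model (Diggle, Tawn and Moyeed, 1998). It can be omitted when the $K_l$ are known.

Let $X_+$ consist of the rows of $X$ with $Y_i>0$, and write $\preceq$ for the positive semidefinite order. We suppose that a number $\kappa\ge2$ is given such that, for all $l,\rho,\rho'$,
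\begin{equation}\label{eq:ass}
X_+^TX_+\succeq\kappa^{-1}I,\qquad
\kappa^{-1}I\preceq K_l(\rho)+XX^T\preceq\kappa I,\qquad
K_l(\rho')\preceq e^{\kappa|\rho-\rho'|}K_l(\rho).
\end{equation}
The data need not come from the model. We measure the size of the problem by
\[
n=N\{\Lambda+\log(N\kappa)\},\qquad \Lambda=1+\max_i\{\log(1+Y_i)+|\log E_i|\}.
\]

Put $\hat x_i=\log\{\max(Y_i,1)/E_i\}$ and $z_i=x_i-\hat x_i$, and define
\[
V_i(x_i)=\begin{cases}Y_i(e^{z_i}-1-z_i),&Y_i>0,\\ e^{z_i},&Y_i=0,\end{cases}
\qquad V(x)=\sum_iV_i(x_i)\ge0 .
\]
The likelihood is proportional to $e^{-V}$. If $\pi_0$ is the improper prior measure of $\vartheta=(\gamma,u_1,\dots,u_q,\tau,\rho)$, the posterior is $\pi=e^{-V}\pi_0/Z$ with $Z=\int e^{-V}d\pi_0$. Appendix \ref{app:env} shows that $Z<\infty$.

Cost is counted in operations on real numbers. Arithmetic, comparisons, integer parts, elementary functions, the normal and gamma distribution and quantile functions, a uniform draw, and the evaluation of an entry of $K_l(\rho)$ each cost one unit. Constants in $O(\cdot)$ depend only on $q$ and the $\alpha_l,\beta_l$.

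\section{Constructing the samplers}\label{sec:construct}

We first cover the posterior by a finite mixture whose total mass is only slightly too large. The components can be sampled exactly, but their masses are unknown $N$-dimensional integrals. Replacing these by estimates would bias the draws, so we select a component by a randomized rule whose bias is cancelled exactly by a bounded weight. Throughout, $\eps=1/11$.

\subsection{A mixture envelope for the posterior}\label{sec:mix}

The envelope is built in three steps, with details in Appendix \ref{app:env}.
\begin{itemize}
\item Step 1: Bound each $V_i$ from below by a convex piecewise linear function $U_i\ge0$, using tangents as in Gilks and Wild (1992). Put $U(x)=\sum_iU_i(x_i)$.
\item Step 2: Divide a large box of values of $(\tau,\rho)$ into cells $j=1,\dots,J$. On cell $j$, cover the prior by $g_jr_j$, where $g_j$ is a known constant and $r_j$ is a probability measure under which $x\sim\Nor(0,\Sigma_j)$.
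\item Step 3: Cover extreme precisions and extreme regression coefficients by one further component $g_0r_0$.
\end{itemize}
The resulting measure is
\begin{equation}\label{eq:mix}
\bar\pi=g_0r_0+e^{-U}\sum_{j=1}^Jg_jr_j=\sum_{j=0}^Jg_je^{-F_j}\bar r_j .
\end{equation}
Here $F_0=0$ and $\bar r_0=r_0$, while for $j\ge1$ we put $e^{-F_j}=\int e^{-U}dr_j$ and $\bar r_j=e^{F_j-U}r_j$. We show that $e^{-V}\pi_0\le\bar\pi$ and that the total mass $\bar Z$ of $\bar\pi$ is at most $e^{5\eps}Z$. We also find an explicit lower bound $Z_0$ for $Z$.

\subsection{Selecting a component}\label{sec:select}

For $j\ge1$ and $0\le t\le1$, let $\nu_{j,t}$ be the probability measure proportional to $e^{-tU}\Nor(0,\Sigma_j)$. Lemma \ref{lem:cond} gives an exact sampler for it. A \emph{run} for component $j$ is the following procedure, which is the TPA algorithm of Huber and Schott (2011) in the form used by Huber (2015). Start at $t=0$. Draw $x\sim\nu_{j,t}$ and an independent standard exponential $\mathcal E$, and increase $t$ by $\mathcal E/U(x)$, read as $\infty$ if $U(x)=0$. If $t\le1$, record a point and repeat. Otherwise stop. The number of points recorded is $\Poi(F_j)$.

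Define
\[
G=\sum_{j=0}^Jg_j,\qquad k=\Big\lceil\frac1\eps\log\frac{G}{\eps Z_0}\Big\rceil,\qquad a=1-\frac1k,\qquad w(m)=a^{\min(m,k^2)} .
\]
A proposal is generated as follows.
\begin{enumerate}
\item For each $j\ge1$, make $k$ independent runs in succession. Let $A_j$ be the number of points in the first $k-1$ runs and $M_j$ the number in all $k$. Pause as soon as $k^2$ points have been recorded, since $w(A_j)$ and $w(M_j)$ are then determined. Put $A_0=M_0=0$.
\item Draw $j^*$ with probabilities proportional to $g_jw(M_j)$.
\item If the runs for $j^*$ were paused, resume them, and after each new point abandon them with probability $1/k$. Put $\chi=0$ if they are abandoned and $\chi=1$ in all other cases. Set
\[
W_1=\chi\,\frac{\sum_jg_jw(M_j)}{g_{j^*}w(M_{j^*})+\sum_{j\ne j^*}g_jw(A_j)} .
\]
\item With fresh randomness draw $\vartheta\sim\bar r_{j^*}$. Return $\vartheta$ and
\[
W=W_1\,\frac{d(e^{-V}\pi_0)}{d\bar\pi}(\vartheta).
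\]
\end{enumerate}

The quantity $a^{M_j}$ is a Poisson estimator of $e^{-F_j}$ (cf.\ Beskos et al., 2006). Accepting with a ratio of two estimated normalizing constants is an idea from ensemble rejection sampling (Deligiannidis et al., 2020), and the exponential Bernoulli race of Dughmi et al.\ (2017) solves a related selection problem. Our denominator works because weighting by $a^{M_j}$ turns the law of $M_j$ into that of $A_j$. After this weighting, the denominator has the same law for every choice of $j^*$.

\begin{proposition}\label{prop:main}
Under \eqref{eq:ass}, the pair $(\vartheta,W)$ is a weighted proposal for the posterior $\pi$ with bound $B\le2$. In particular, the law $r$ of $\vartheta$ satisfies
\[
\operatorname{ess\,sup}\frac{d\pi}{dr}\le2 .
\]
The expected cost of generating $(\vartheta,W)$, including the construction of the envelope, is $O(\kappa^6n^{2q+12})$.
\end{proposition}
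\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Sampling algorithms}

Both samplers of Section \ref{sec:back} can be run with this proposal. Neither needs tuning or a numerical search for $B$.

\begin{proposition}\label{prop:samplers}
Under \eqref{eq:ass}, the rejection sampler returns independent draws with law exactly $\pi$, at expected cost $O(\kappa^6n^{2q+12})$ each. The independence chain has the same order of expected cost per step, and its total variation distance from stationarity after $t$ steps is at most $2^{-t}$ from every starting value. For every $f\in L^2(\pi)$, its asymptotic variance is at most $3\operatorname{var}_\pi f$.
\end{proposition}
\begin{proof}
Apply Sections \ref{sec:rej} and \ref{sec:imh} to the proposal of Proposition \ref{prop:main}.
\end{proof}

The constant $2$ has no special role. Make up to $m$ attempts and return the first accepted value with weight one, or the last value with weight zero if all are rejected. This is a weighted proposal with $B\le1/(1-2^{-m})$.

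\section{Application to the Besag--York--Molli\'e model}\label{sec:bym}

\subsection{All proper posteriors}

Consider a connected adjacency graph on $N\ge2$ regions, with Laplacian $Q$. The BYM model has $x=\theta+\phi$, where $\theta\sim\Nor(0,I/\tau_h)$ and $\phi$ has improper density proportional to $\tau_c^{(N-1)/2}\exp(-\tau_c\phi^TQ\phi/2)$. The precisions have independent gamma priors.

\begin{proposition}\label{prop:bym}
For every connected graph, all proper gamma priors, and all data for which the BYM posterior is proper, Propositions \ref{prop:main} and \ref{prop:samplers} hold with $q=2$ and $\kappa=N^2$. An exact draw of $(\theta,\phi,\tau_h,\tau_c)$ therefore has expected cost polynomial in $N$ and $\Lambda$.
\end{proposition}
\begin{proof}
Take $X=\mathbf 1$, $K_1=I$ and $K_2=Q^+$, the Moore--Penrose inverse, so that $\theta=u_1$ and $\phi=\gamma\mathbf 1+u_2$. If all counts vanish, the likelihood tends to one as $\gamma\to-\infty$ and the posterior is improper. Otherwise $X_+^TX_+\ge1$.

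A unit vector orthogonal to $\mathbf 1$ has two coordinates that differ by at least $N^{-1/2}$. The Cauchy--Schwarz inequality along a path joining them shows that the nonzero eigenvalues of $Q$ are at least $N^{-2}$. They are at most $N$, by comparison with the complete graph. Thus the eigenvalues of $I+\mathbf 1\mathbf 1^T$ and $Q^++\mathbf 1\mathbf 1^T$ lie in $[N^{-1},N^2]$, and \eqref{eq:ass} holds.
\end{proof}

\subsection{Comparison with normal and $t$ proposals}

Call a proposal density $r(\tau)r(\theta,\phi\mid\tau)$ \emph{conditionally normal or $t$} if each $r(\cdot\mid\tau)$ is a multivariate normal or multivariate-$t$ density. The marginal $r(\tau)$ is arbitrary, and the center, scale matrix and degrees of freedom may depend on $\tau$ and the data in any way. This class contains the proposal of Haran and Tierney (2012), and any proposal that uses a Gaussian approximation at the conditional mode.

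\begin{proposition}\label{prop:lower}
Fix $d\ge2$ and the gamma priors. There are constants $H,c>0$ and $N_0$ with the following property. For every connected graph with $N\ge N_0$ regions and maximum degree at most $d$, there are data with all $Y_i=1$ and all $E_i\in\{e^{-H},e^H\}$ such that every conditionally normal or $t$ proposal has
\[
\operatorname{ess\,sup}\frac{d\pi}{dr}\ge e^{cN}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

For these data, rejection sampling from such a proposal needs at least $e^{cN}$ attempts per draw on average. The independence chain is also exponentially slow, because its worst-case convergence rate is exactly $1-1/B$ when $B$ is the supremum of the density ratio (Wang, 2022).

\section{Discussion}\label{sec:disc}

For the BYM model, the finite envelope constant of Haran and Tierney can be replaced by an absolute constant at polynomial cost, under no condition on the data beyond posterior propriety. No unimodality of the marginal posterior of the precisions is needed, since every cell is considered in every proposal.

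The degree of the polynomial is far too high for the algorithm to compete with tuned MCMC, and we have not implemented it. The cost is exponential in the number $q$ of variance components. It is also polynomial in $\kappa$, so the bound is weak for very smooth covariance kernels with nearly singular matrices. Finally, exactness refers to the real-number model of Section \ref{sec:model}. Whether an absolute envelope constant can be achieved at a cost near that of a sparse Cholesky factorization is not settled here.

\appendix

\section{Construction of the envelope}\label{app:env}

\subsection*{Bounding the likelihood and the normalizing constant}

\begin{lemma}\label{lem:U}
Let $D\ge1$ and $L=e^\Lambda(D+2)$. In $O(N^2D\log(NL))$ operations one can construct convex, $L$-Lipschitz, piecewise linear functions $U_i$, each with $O(ND)$ pieces, such that
\[
0\le U_i\le V_i,\qquad U_i\ge\min(V_i-\eps/N,\,D),\qquad U_i\ge|z_i|-1\ \text{ if }Y_i>0 .
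\]
In particular, $U\ge\min(V-\eps,D)$.
\end{lemma}
\begin{proof}
Regard $V_i$ as a function of $z=z_i$ and put $\eta=\eps/(2N)$. If $Y_i>0$, then $V_i\ge|z|-1$ and $|V_i'|\le V_i+Y_i|z|\le e^\Lambda(V_i+1)$. If $Y_i=0$, then $V_i'=V_i$. In both cases $|V_i'|\le L$ wherever $V_i\le D+1$.

On each monotone branch of $V_i$, and for $m=1,\dots,\lceil D/\eta\rceil$, choose $z^{(m)}$ with $m\eta\le V_i(z^{(m)})\le(m+1)\eta$. If $Y_i=0$, take $z^{(m)}=\log(m\eta)$. If $Y_i>0$, the admissible points form an interval of length at least $\eta/L$ within $|z|\le D+2$, so bisection finds one in $O(\log(NL))$ steps. Let $U_i$ be the maximum of zero, the tangents at these points and, if $Y_i>0$, the function $|z|-1$.

Only the second displayed inequality needs checking, and only where $V_i(z)\ge2\eta$. Take $m=\min(\lfloor V_i(z)/\eta\rfloor-1,\lceil D/\eta\rceil)$ on the branch containing $z$. Then $V_i(z)\ge V_i(z^{(m)})$, so the tangent at $z^{(m)}$ does not decrease on the way to $z$. Hence $U_i(z)\ge m\eta\ge\min(V_i(z)-2\eta,D)$.
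\end{proof}

Define a left inverse of $X$ by $X^-x=(X_+^TX_+)^{-1}X_+^Tx_+$, where $x_+$ contains the coordinates with $Y_i>0$. Then $\|X^-\|\le\sqrt\kappa$. Put $P=I-XX^-$ and replace $\gamma$ by
\[
\delta=X^-x=\gamma+X^-\sum_lu_l,\qquad\text{so that}\qquad x=X\delta+P\sum_lu_l .
\]
This is a translation of $\gamma$, so $\pi_0$ is the product of Lebesgue measure for $\delta$ and the proper prior of $(u,\tau,\rho)$. Since $|\hat x_i|\le\Lambda-1$, Lemma \ref{lem:U} gives $\|\delta\|\le\sqrt\kappa\,\|x_+\|_1\le\sqrt\kappa(U+N\Lambda)$. Hence, whatever the value of $D$,
\begin{equation}\label{eq:psi}
e^{-V}\le e^{-U/2}\le\psi(\delta):=\exp\Big(\frac{N\Lambda}2-\frac{\|\delta\|}{2\sqrt\kappa}\Big).
\end{equation}
It follows that
\[
Z\le Z_1:=\int\psi\,d\pi_0=e^{N\Lambda/2}(2\sqrt\kappa)^p\,p!\,\operatorname{vol}\{\|\delta\|\le1\}\le e^{O(n)},
\]
where we used $p\le N$. Below, $\Pr$ applied to an event in $(\tau,\rho)$ denotes prior probability.

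\begin{lemma}\label{lem:Z}
With $\tau_*=1/(\kappa\Lambda^2)$,
\[
Z\ge Z_0:=\Pr\big(\tau\in[\tau_*/2,\tau_*]^q\big)\,\big(4\sqrt q\,\kappa\Lambda e^{\Lambda+3/2}\big)^{-N}\ge e^{-O(n)} .
\]
\end{lemma}
\begin{proof}
Fix $\rho$ and $\tau\in[\tau_*/2,\tau_*]^q$, and let $s=\sum_l1/\tau_l\in[\kappa\Lambda^2,2q\kappa\Lambda^2]$. Lebesgue measure for $\gamma$ dominates $\Nor(0,sI)$. Under the latter, $x$ is centered normal with covariance $\sum_l(K_l(\rho)+XX^T)/\tau_l$, whose eigenvalues lie in $[\Lambda^2,2q\kappa^2\Lambda^2]$. The box $\prod_i[\hat x_i-e^{-\Lambda},\hat x_i]$ has volume $e^{-N\Lambda}$. On it we have $V\le N$ and $|x_i|\le\Lambda$, so the normal density is at least $(4\sqrt q\,\kappa\Lambda)^{-N}e^{-N/2}$. This proves $Z\ge Z_0$. The prior probability in $Z_0$ is at least a constant times $\tau_*^{\sum_l\alpha_l}$, which gives the last inequality.
\end{proof}

From now on take $D=2\log\{Z_1/(\eps Z_0)\}$ in Lemma \ref{lem:U}. Then $1\le D=O(n)$.

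\subsection*{The components}

For $c\ge1$ put $R=c\sqrt\kappa\,n$, $\tau_-=e^{-cn}$ and $\tau_+=cn$. Define a set $\mathcal B$, a constant $g_0$ and a probability measure $r_0$ by
\[
\mathcal B=\{\|\delta\|\le R,\ \tau\in[\tau_-,\tau_+]^q\},\qquad g_0r_0=1_{\mathcal B^c}\,\psi\,\pi_0 .
\]
Under $\psi\pi_0/Z_1$, the vector $\delta$ has a uniform direction, $\|\delta\|/(2\sqrt\kappa)$ is gamma with shape $p$ and scale one, and $(u,\tau,\rho)$ independently has its prior. Markov's inequality for the upper tails and direct integration for the lower tails give
\[
g_0/Z_1\le2^pe^{-cn/4}+\sum_l\big\{2^{\alpha_l}e^{-cn/(2\beta_l)}+O(e^{-c\alpha_ln})\big\}.
\]
Let $c$ be the first of $1,2,4,\dots$ for which $g_0\le\eps Z_0$. Then $c=O(1)$. The event $\mathcal B$ depends only on $q+1$ independent gamma variables. So $g_0$ is computable, and $r_0$ can be sampled by choosing the first variable to fall outside its range and then using quantile functions.

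Put $h=\eps/(qN+\sum_l\alpha_l)$. Divide $[\tau_-,\tau_+]^q\times[0,1]$ into
\[
J=O\big(\kappa N(Nn)^q\big)=O(\kappa n^{2q+1})
\]
cells $\mathcal C_j$, of side at most $h/4$ in each $\log\tau_l$ and at most $h/(4\kappa)$ in $\rho$. Choose a point $(\tau^j,\rho^j)$ in each cell and set
\[
S_{jl}=e^{h/2}K_l(\rho^j)/\tau_l^j,\qquad s_j=e^{h/2}\sum_l1/\tau^j_l,\qquad\omega_j=s_j+R^2/\eps .
\]
Under $r_j$ the following are independent: $(\tau,\rho)$ has its prior conditioned on $\mathcal C_j$, each $u_l$ is $\Nor(0,S_{jl})$, and $\delta$ is $\Nor(0,\omega_jI)$. Writing $\varphi_j$ for this density of $\delta$, put
\[
g_j=e^\eps\Pr(\mathcal C_j)/\varphi_j(0).
\]
This completes the definition of \eqref{eq:mix}.

\begin{lemma}\label{lem:env}
We have $e^{-V}\pi_0\le\bar\pi$ and $\bar Z\le e^{5\eps}Z$. The density $d(e^{-V}\pi_0)/d\bar\pi$ can be evaluated in $O(n^3)$ operations.
\end{lemma}
\begin{proof}
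Positive semidefinite matrices with $S\preceq S'\preceq e^hS$ have a common range. Comparing densities on that range gives $\Nor(0,S)\le e^{hN/2}\Nor(0,S')$. For $(\tau,\rho)\in\mathcal C_j$, assumption \eqref{eq:ass} gives $K_l(\rho)/\tau_l\preceq S_{jl}\preceq e^hK_l(\rho)/\tau_l$. Therefore
\begin{equation}\label{eq:sand}
\bigotimes_l\Nor\Big(0,\frac{K_l(\rho)}{\tau_l}\Big)\le e^{hqN/2}\bigotimes_l\Nor(0,S_{jl})\le e^{hqN}\bigotimes_l\Nor\Big(0,\frac{e^hK_l(\rho)}{\tau_l}\Big).
\end{equation}
On $\mathcal B$ we have $\varphi_j(\delta)/\varphi_j(0)\ge e^{-\eps/2}$. As $hqN\le\eps$, the first inequality in \eqref{eq:sand} shows that $\pi_0\le\sum_{j\ge1}g_jr_j$ on $\mathcal B$. Together with $U\le V$ on $\mathcal B$ and \eqref{eq:psi} off $\mathcal B$, this proves the domination.

For the total mass, use $\varphi_j(\delta)\le\varphi_j(0)$ and the second inequality in \eqref{eq:sand}, and substitute $\tau_l'=e^{-h}\tau_l$. The density of $\tau'_l$ is at most $e^{h\alpha_l}$ times the prior density, and $U$ depends only on $(\delta,u)$. Hence
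\[
\sum_{j\ge1}g_j\int e^{-U}dr_j\le e^{\eps+hqN/2+h\sum_l\alpha_l}\int e^{-U}d\pi_0\le e^{2\eps}\int e^{-U}d\pi_0 .
\]
By Lemma \ref{lem:U} and \eqref{eq:psi}, $e^{-U}\le e^\eps e^{-V}+e^{-D/2}\psi$. The last integral is thus at most $e^\eps Z+\eps Z_0\le e^{2\eps}Z$. Adding $g_0\le\eps Z$ gives $\bar Z\le e^{5\eps}Z$.

Finally, at most one cell contributes to $d\bar\pi/d\pi_0$ at a given point. Its contribution is a known constant times $e^{-U}\varphi_j(\delta)$ times $q$ ratios of normal densities on common ranges. These are computed by pivoted Cholesky factorization.
\end{proof}

\begin{lemma}\label{lem:cov}
Put $\sigma_j^2=s_j/(4\kappa)$ and $\Gamma=20\kappa^4(1+R^2\tau_+/\eps)=O(\kappa^5n^3)$. The covariance $\Sigma_j$ of $x$ under $r_j$ satisfies $2\sigma_j^2I\preceq\Sigma_j\preceq\Gamma\sigma_j^2I$.
\end{lemma}
\begin{proof}
We have $\Sigma_j=\omega_jXX^T+\sum_lPS_{jl}P^T$. Since $PX=0$, \eqref{eq:ass} places the sum between $(s_j/\kappa)PP^T$ and $s_j\kappa PP^T$. As $\|X\|^2\le\kappa$ and $\|P\|\le2\kappa$, we get $\Sigma_j\preceq5\kappa^3\omega_jI$. The upper bound follows because $s_j\ge1/\tau_+$. For the lower bound, the identity $v=(X^-)^TX^Tv+P^Tv$ gives
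\[
\|v\|^2\le2\kappa\|X^Tv\|^2+2\|P^Tv\|^2\le(2\kappa/s_j)\,v^T\Sigma_jv .\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

Two further lemmas are needed for Proposition \ref{prop:main}. The first supplies the draws from $\nu_{j,t}$. Its proof uses the Gaussian auxiliary variable of Geman and Yang (1995) and a contractive quantile coupling of the kind used for truncated normals by Gerencs\'er and Ottolini (2020). These are combined with coupling from the past (Propp and Wilson, 1996) along a stationary reference process (Kendall and M\o ller, 2000).

\begin{lemma}\label{lem:cond}
Let $2I\preceq\Sigma\preceq\Gamma I$ and $L\ge1$. Let $U(x)=\sum_iU_i(x_i)$, where each $U_i$ is convex, $L$-Lipschitz and piecewise linear with at most $m$ pieces. An exact draw from $\nu\propto e^{-U}\Nor(0,\Sigma)$ can be made at expected cost $O\big(N^3+N(N+m)\Gamma\log(N\Gamma L)\big)$.
\end{lemma}
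\begin{proof}
\emph{A contracting update.} Put $\Omega=I-\Sigma^{-1}$, so that $I/2\preceq\Omega\preceq(1-1/\Gamma)I$. Suppose $x\sim\nu$ and $v\mid x\sim\Nor(\Omega x,\Omega)$. Expanding the joint density shows that, given $v$, the $x_i$ are independent with densities proportional to $\exp\{-(x_i-v_i)^2/2-U_i(x_i)\}$. Let $T_i(v_i,\zeta)$ be the quantile of this law at level $\Phi(\zeta)$, where $\Phi$ is the standard normal distribution function. The law is a mixture of at most $m$ truncated normals on disjoint intervals, so $T_i$ costs $O(m)$ operations. For real $v\le v'$ we claim that
\begin{equation}\label{eq:T}
0\le T_i(v',\zeta)-T_i(v,\zeta)\le v'-v,\qquad|T_i(v,\zeta)-v-\zeta|\le L .
\end{equation}
The law of $x_i$ increases with $v$ in the likelihood ratio order. The law of $x_i-v$ has density proportional to $\exp\{-y^2/2-U_i(v+y)\}$. By convexity it decreases with $v$ in that order, and by the Lipschitz bound it lies between $\Nor(-L,1)$ and $\Nor(L,1)$. Likelihood ratio order implies order of quantiles, which proves \eqref{eq:T}.

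Take independent $\xi_t\sim\Nor(0,\Omega)$ and $\zeta_t\sim\Nor(0,I)$ for integer $t$, and define $\Psi_t(x)=T(\Omega x+\xi_t,\zeta_t)$ coordinatewise. This random map preserves $\nu$. By \eqref{eq:T}, every realization of it is a Euclidean contraction with factor $1-1/\Gamma$.

\emph{Locating a stationary draw.} Let $(y_t)$ be the stationary solution of
\[
v_t=\Omega y_t+\xi_t,\qquad y_{t+1}=v_t+\zeta_t .
\]
This is the same two-block Gibbs sampler with $U=0$. It can therefore be generated backwards: draw $y_0\sim\Nor(0,\Sigma)$, then $v_{t-1}\sim\Nor(\Omega y_t,\Omega)$ and $y_{t-1}\sim\Nor(v_{t-1},I)$, and recover $\xi_{t-1}$ and $\zeta_{t-1}$ by subtraction.

By \eqref{eq:T}, $\|\Psi_t(y_t)-y_{t+1}\|\le L\sqrt N$. Put $x^{(0)}=y_0$ and $x^{(t)}=\Psi_{-1}\circ\dots\circ\Psi_{-t}(y_{-t})$. Then $\|x^{(t+1)}-x^{(t)}\|\le L\sqrt N(1-1/\Gamma)^t$, so $x^{(t)}$ has a limit $x^*$ with
\[
\|x^*-x^{(t)}\|\le e_t:=\Gamma L\sqrt N\,(1-1/\Gamma)^t .
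\]
Starting at time $-t$ from an independent draw from $\nu$ gives a vector with law $\nu$ whose distance from $x^{(t)}$ tends to zero in probability. Hence $x^*\sim\nu$.

\emph{Finishing in finite time.} Divide $\Real^N$ into cubes of side $\eta=1/(N\Gamma L)$. For $t=1,2,4,\dots$, extend the same backward path and compute $x^{(t)}$. Stop when its distance from all cube faces exceeds $e_t$. This identifies the cube $\mathcal K$ that contains $x^*$. Then draw afresh from $\nu$ conditioned on $\mathcal K$. The output has law $\nu$.

The log density of $\nu$ varies over $\mathcal K$ by at most
\[
\Delta=\eta\sqrt N\Big(L\sqrt N+\tfrac12\sup_{y\in\mathcal K}\|y\|\Big).
\]
So the last draw can be made by rejection from the uniform law on $\mathcal K$, using as envelope $e^\Delta$ times the unnormalized density at the center. It needs at most $e^{2\Delta}$ attempts on average. From $\|x^*\|\le\|y_0\|+\Gamma L\sqrt N$ we get $2\Delta\le3+\|\zeta\|/\sqrt N$, where $\zeta=\Sigma^{-1/2}y_0$ is standard normal. Thus
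\[
\Ex e^{2\Delta}\le e^4\,\Ex e^{\|\zeta\|^2/(4N)}\le\sqrt2\,e^4 .
\]
The stopping test can fail at $t$ only if $x^*$ is within $2e_t$ of a face. Conditioning on $\mathcal K$, this event has probability at most
\[
(4Ne_t/\eta)\,\Ex e^\Delta=O(N^{5/2}\Gamma^2L^2e^{-t/\Gamma}).
\]
The expected number of updates is therefore $O(\Gamma\log(N\Gamma L))$. Each costs $O(N(N+m))$, after matrix factorizations that cost $O(N^3)$.
\end{proof}

\begin{lemma}\label{lem:select}
In the algorithm of Section \ref{sec:select}, $0\le W_1\le1$. There is a constant $b\ge e^{-2\eps}/\bar Z$ such that
\[
\Ex[W_11\{j^*=j\}]=b\,g_je^{-F_j},\qquad j=0,\dots,J .
\]
\end{lemma}
\begin{proof}
For $j\ge1$, the function $F_j(t)=-\log\int e^{-tU}dr_j$ is continuous and nondecreasing, with $F_j(0)=0$ and $F_j(1)=F_j$. From position $t$, a run jumps beyond $t'\ge t$ with probability
\[
\int e^{-(t'-t)U}d\nu_{j,t}=e^{-\{F_j(t')-F_j(t)\}} .
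\]
Its points thus form a Poisson process on $[0,1]$ with mean function $F_j(t)$. For the analysis, imagine that all runs are completed. The pairs $(A_j,M_j)$ are then independent over $j$, with $A_j\sim\Poi((k-1)F_j)$, $M_j\sim\Poi(kF_j)$ and $A_j\le M_j$. Since $w$ is nonincreasing, $W_1\le1$.

Given the counts and $j^*=j$, we have $\chi=1$ with probability $a^{\max(M_j-k^2,0)}=a^{M_j}/w(M_j)$. Therefore
\[
\Ex[W_11\{j^*=j\}]=g_j\,\Ex\bigg[\frac{a^{M_j}}{g_jw(M_j)+\sum_{i\ne j}g_iw(A_i)}\bigg].
\]
Because $ak=k-1$, the Poisson probabilities give $\Ex[a^{M_j}f(M_j)]=e^{-F_j}\Ex f(A_j)$ for every $f\ge0$. Apply this conditionally on $(A_i)_{i\ne j}$. The claimed identity follows, with
\[
b=\Ex\bigg[\frac1{\sum_ig_iw(A_i)}\bigg],
\]
which does not depend on $j$.

To bound $b$, note that $\Ex w(A_i)\le\Ex a^{A_i}+a^{k^2}\le e^{-aF_i}+e^{-k}$. Apply Jensen's inequality first to the reciprocal and then to the concave function $y\mapsto y^a$:
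\[
\frac1b\le\sum_ig_ie^{-aF_i}+Ge^{-k}\le\bar Z\,(G/\bar Z)^{1/k}+Ge^{-k}.
\]
Since $G\ge\bar Z\ge Z\ge Z_0$, the choice of $k$ bounds the right side by $(e^\eps+\eps)\bar Z\le e^{2\eps}\bar Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Lemmas \ref{lem:env} and \ref{lem:select} give $0\le W\le1$. Given $j^*$, the draw $\vartheta$ is independent of $W_1$. So by \eqref{eq:mix},
\[
\Ex[W1\{\vartheta\in\mathcal A\}]=b\sum_jg_je^{-F_j}\int_{\mathcal A}\frac{d(e^{-V}\pi_0)}{d\bar\pi}\,d\bar r_j=bZ\,\pi(\mathcal A).
\]
Thus \eqref{eq:wp} holds with $B=1/(bZ)\le e^{2\eps}\bar Z/Z\le e^{7/11}<2$.

We now bound the cost. Since $s_j\le2q/\tau_-$, both $\omega_j$ and $\sigma_j$ are at most $e^{O(n)}$. Hence $\log(G/Z_0)=O(pn)$ and $k=O(n^2)$. To draw from $\nu_{j,t}$, rescale $x$ by $\sigma_j$ and use Lemmas \ref{lem:cov} and \ref{lem:cond}. The rescaled functions $tU_i$ have $O(n^2)$ pieces and Lipschitz constant at most $\max(1,L\sigma_j)\le e^{O(n)}$. Each draw therefore has conditional expected cost $O(\kappa^5n^7)$, uniformly in $j$, $t$ and the past.

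Step 1 uses at most $J(k^2+k)=O(\kappa n^{2q+5})$ draws. Step 3 uses at most $2k$ on average, since it records at most $k$ further points on average and finishes at most $k$ runs. In Step 4, if $j^*\ge1$, we draw $x\sim\nu_{j^*,1}$, then $(\delta,u)$ from its normal conditional law given $x$ under $r_{j^*}$, and then $(\tau,\rho)$ from the prior restricted to $\mathcal C_{j^*}$. If $j^*=0$, we sample $r_0$ as in Appendix \ref{app:env}. All remaining work, including the set-up, is $O(n^4+Jn^3)$. The total is $O(\kappa^6n^{2q+12})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Two-color a spanning tree, put $\hat x_i=\pm H$ according to color, and take $Y_i=1$ and $E_i=e^{-\hat x_i}$. The constant $H\ge1$ is chosen below. Write $z=x-\hat x$ and $\sigma^2=1/\tau_h+1/\tau_c$. All limits are as $N\to\infty$, uniformly over the graphs considered.

\emph{Step 1: the posterior keeps $\sigma$ in a compact interval.} Let $\lambda_i,e_i$, for $i=2,\dots,N$, be the nonzero eigenvalues of $Q$ and corresponding orthonormal eigenvectors. Given $\tau$, the improper prior density $f_\tau(x)$ is $N^{-1/2}$ times the product of the $\Nor(0,v_i)$ densities at $e_i^Tx$, where $v_i=1/\tau_h+1/(\tau_c\lambda_i)$. As $\lambda_i\le2d$, we have $\sigma^2/(2d)\le v_i\le2d\sigma^2/\lambda_i$. The matrix-tree theorem gives $\prod_i\lambda_i\ge1$. So, with $C$ depending only on $d$,
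\begin{equation}\label{eq:f}
(C\sigma)^{1-N}e^{-d\|x\|^2/\sigma^2}\le\sqrt N\,f_\tau(x)\le(C/\sigma)^{N-1}.
\end{equation}
Integrate the lower bound over $H\le\sigma\le2H$ and $z\in[-1,0]^N$, where $V\le N$. For fixed $H$ and large $N$ this gives $Z\ge(C'H)^{-N}$, with $C'$ depending only on $d$.

Recall that $e^{-V}\le e^{N-\|z\|_1}$. On the event $\|z\|_1>NH/(2d)$, this is at most $e^{N-NH/(4d)}e^{-|z_1|/2}$, and $\int e^{-|z_1|/2}d\pi_0=4$. Fix $H$ so large that $C'He^{1-H/(4d)}<1$. The event then has posterior probability tending to zero. By \eqref{eq:f}, the event $\sigma>\sigma_+$ has posterior probability at most $(C/\sigma_+)^{N-1}(2e)^N/Z$, which tends to zero for a large constant $\sigma_+$.

By the full conditionals of the precisions, $\tau_h\|\theta\|^2/2$ and $\tau_c\phi^TQ\phi/2$ are each bounded by a gamma variable with shape $N/2+O(1)$ and scale one. Hence, with posterior probability tending to one,
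\[
\|z\|_1\le\frac{NH}{2d},\qquad\sigma\le\sigma_+,\qquad\|\theta\|^2+\phi^TQ\phi\le3N\sigma^2 .
\]
On this event, the sum of $|x_i-x_j|$ over tree edges is at least $2H(N-1)-d\|z\|_1\ge NH$ for $N\ge4$. By the Cauchy--Schwarz inequality,
\[
NH^2\le x^TQx\le4d\|\theta\|^2+2\phi^TQ\phi\le12dN\sigma^2 .
\]
So $\sigma\ge\sigma_-:=H/\sqrt{12d}$. Also $\|\phi\|_1\le\|x\|_1+\sqrt N\|\theta\|\le2(H+\sigma_+)N$.

\emph{Step 2: reduction to a product density.} Fix a set $\mathcal I_0$ of at least $N/(d+1)$ pairwise nonadjacent regions, and let $\Xi=(\tau,(\phi_j)_{j\notin\mathcal I_0})$. For $i\in\mathcal I_0$, let $\bar\phi_i$ be the average of $\phi$ over the $d_i$ neighbors of $i$. It is a function of $\Xi$, and $\sum_{i\in\mathcal I_0}|\bar\phi_i|\le d\|\phi\|_1$. Call $\Xi$ \emph{good} if $\sigma\in[\sigma_-,\sigma_+]$ and the set $\mathcal I=\{i\in\mathcal I_0:|\bar\phi_i|\le C_1\}$ has at least $N/(2d+2)$ elements. By Step 1, for a large constant $C_1$ and all large $N$, the posterior probability that $\Xi$ is good is at least $1/2$.

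Given a good $\Xi$, the posterior density of $(x_i)_{i\in\mathcal I}$ is $f=\prod_{i\in\mathcal I}f_i$, where
\[
f_i(y)\propto\exp\Big\{-\frac{(y-\bar\phi_i)^2}{2s_i^2}-V_i(y)\Big\},\qquad s_i^2=\frac1{\tau_h}+\frac1{d_i\tau_c}\in[\sigma_-^2/d,\sigma_+^2].
\]
The parameters $(\bar\phi_i,s_i,\hat x_i)$ lie in a fixed compact set. Under $r$, the conditional density $g$ of the same vector is normal or multivariate-$t$, since these families are closed under conditioning and surjective linear maps. In particular, $g$ is continuous, is symmetric about some point $m$, and has convex upper level sets.

\emph{Step 3: skewness accumulates.} For $t\in\Real$, let $y_i(t)$ be the unique maximizer of $y\mapsto f_i(y+t)f_i(y-t)$. Define $\tilde f_i$ and $\beta^*_i$ by
\[
f_i(y_i(t)\pm t)=\tilde f_i(t)\,e^{\pm\beta^*_i(t)} .
\]
Then $y_i$ and $\tilde f_i$ are even, and $\beta^*_i$ is odd. We claim that there are constants $c_1>0$ and $C_2$ with
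\begin{equation}\label{eq:skew}
\int\tilde f_i\ge1+c_1,\qquad\int\tilde f_i\,(\beta^*_i)^2\le C_2 .
\end{equation}

For $t>0$, let $y^0$ be the point with $f_i(y^0-t)=f_i(y^0+t)$. As a function of $t$, extended evenly, this common value is the symmetric decreasing rearrangement of $f_i$, which integrates to one. The function $(-\log f_i)'$ is strictly convex and has integral zero over $[y^0-t,y^0+t]$. Its two endpoint values therefore have a positive sum, so $y^0$ is not the maximizer $y_i(t)$. Thus $\tilde f_i$ strictly exceeds the rearrangement for $t\ne0$, and $\int\tilde f_i>1$. By Fatou's lemma this integral is lower semicontinuous in the parameters, so compactness gives the first bound in \eqref{eq:skew}.

For the second bound, let $\mu_i=\max f_i$, which is uniformly bounded. Then $|\beta^*_i|\le\log(\mu_i/\tilde f_i)$, and strong log-concavity gives $\tilde f_i(t)\le\mu_ie^{-t^2/(2s_i^2)}$. Since $y\log^2y=O(\sqrt y)$ on $(0,1]$, the bound follows.

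Now suppose that $f\le B'g$. For $t\in\Real^{\mathcal I}$, put $y=(y_i(t_i))_{i\in\mathcal I}$. The point $m+t$ is the midpoint of $y+t$ and $2m-(y-t)$. Hence
\[
B'g(m+t)\ge\min\{f(y+t),f(y-t)\}=\exp\Big(-\Big|\sum_i\beta^*_i(t_i)\Big|\Big)\prod_i\tilde f_i(t_i).
\]
Under the density proportional to $\prod_i\tilde f_i$, the $\beta^*_i(t_i)$ are independent with mean zero and variance at most $C_2$. Integrating over $t$ and using Jensen's inequality gives
\[
B'\ge(1+c_1)^{|\mathcal I|}\exp\big(-\sqrt{C_2|\mathcal I|}\big)\ge e^{2cN}
\]
for some $c>0$ and all large $N$.

Finally, suppose that $\pi\le Br$. Marginalizing gives $\pi(\Xi)f\le B\,r(\Xi)g$ for almost every $\Xi$, and by continuity this holds at every point of $\Real^{\mathcal I}$. So $B\,r(\Xi)\ge e^{2cN}\pi(\Xi)$ for almost every good $\Xi$. Integrating over the good values gives $B\ge e^{2cN}/2\ge e^{cN}$ for large $N$.
\end{proof}

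\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 37.

Besag, J., York, J. and Molli\'e, A. (1991). Bayesian image restoration, with two applications in spatial statistics. \emph{Annals of the Institute of Statistical Mathematics}, 43.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68.

Brown, A. and Jones, G. L. (2022). Exact convergence analysis for Metropolis--Hastings independence samplers in Wasserstein distances. arXiv:2111.10406.

Chan, J. C. C. (2026). Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619.

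Chen, F., Chewi, S., Rakhlin, A. and Zhang, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

Deligiannidis, G., Doucet, A. and Rubenthaler, S. (2020). Ensemble rejection sampling. arXiv:2001.09188.

Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics. \emph{Applied Statistics}, 47.

Dughmi, S., Hartline, J. D., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}.

Fern\'andez, P. J., Ferrari, P. A. and Grynberg, S. (2007). Perfectly random sampling of truncated multinormal distributions. \emph{Advances in Applied Probability}, 39.

Geman, D. and Yang, C. (1995). Nonlinear image recovery with half-quadratic regularization. \emph{IEEE Transactions on Image Processing}, 4.

Gerencs\'er, B. and Ottolini, A. (2020). Rates of convergence for Gibbs sampling in the analysis of almost exchangeable data. arXiv:2010.15539.

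Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. \emph{Applied Statistics}, 41.

Haran, M. and Tierney, L. (2012). On automating Markov chain Monte Carlo for a class of spatial models. arXiv:1205.0499.

Huber, M. (2015). Approximation algorithms for the normalizing constant of Gibbs distributions. \emph{Annals of Applied Probability}, 25.

Huber, M. and Schott, S. (2011). Using TPA for Bayesian inference. In \emph{Bayesian Statistics 9}. Oxford University Press.

Kendall, W. S. and M\o ller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \emph{Advances in Applied Probability}, 32.

Kook, Y. and Vempala, S. S. (2026). A unified complexity bound for logconcave sampling. arXiv:2606.12694.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics}, 24.

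Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures and Algorithms}, 9.

Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Annals of Statistics}, 22.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis--Hastings algorithms. \emph{Bernoulli}, 28.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). arXiv:math/9912225.

\endgroup
\end{document}
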